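# A Few Domains Go a Long Way: Dataset-Efficient Learning When Domains Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg, Kalai, Ligett and Wu call a domain-generalization learner *dataset-efficient* if the number of training domains it needs does not grow as the target error $\epsilon$ shrinks. We ask how few domains suffice when we know only that they overlap, meaning that no domain gives an event more than $\kappa$ times its average probability. Their supports may still differ. For a finite class $\mathcal C$, noiseless labels and failure probability $\delta$, we show that the worst-case answer is $\Theta(\kappa\log(\log|\mathcal C|/\delta))$, attained with datasets of polynomial size. Proper learners can need $\Omega(\kappa\log|\mathcal C|)$ domains, exponentially more. For infinite classes we obtain bounds logarithmic in the Littlestone dimension or, with an added $\log\log(1/\epsilon)$ term, in the VC dimension. For halfspaces over $\{0,1\}^n$ we give a polynomial-time learner that reaches any accuracy from $O(\kappa\log^2(n/\delta))$ domains.

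## 1 Introduction

Suppose a naturalist wants to learn to recognize the birds of a region by visiting a few randomly chosen sites. Each site lacks many of the birds, but no kind of bird is confined to a few unusual sites. She might hope that learning the rare cases calls only for longer visits. Yet however long she stays, some birds will be absent from all the sites she chose. How many sites must she visit to get nearly all of those right as well?

Garg et al. (2020) give a model for such questions. A learner receives $d$ datasets of $m$ examples, each dataset from one random domain, and is tested on fresh domains. They define dataset-efficient learning, in which $m$ may grow polynomially with $1/\epsilon$ but $d$ may not depend on $\epsilon$. They achieve it for a feature selection problem whose relevant features have the same distribution in every domain.

We study this notion without invariant features. We assume only that the density of each domain, relative to the average domain, is at most $\kappa$. When $\kappa=1$ this is PAC learning, and one dataset suffices. When $\kappa=2$, each domain can miss half of the test distribution, and $d$ domains can jointly miss a $2^{-d}$ fraction. To reach smaller error the learner must be right on examples that no training domain could have produced. Pooling the data and fitting it achieves this with $O(\kappa\log|\mathcal C|)$ domains.

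Our first result is that $O(\kappa\log\log|\mathcal C|)$ domains suffice, and that this is optimal. The algorithm maintains a prior over classifiers. Each group of $O(\kappa)$ new domains halves, in expectation, the information that this prior still lacks. The output is a majority vote, and we show that a learner restricted to outputs in $\mathcal C$ cannot in general improve on pooling.

Our second result extends this to infinite classes by building the initial prior from data. The number of domains is logarithmic in the size of any stable compression scheme, which covers halfspaces in $\mathbb R^n$ and all classes of finite Littlestone dimension. Every class of VC dimension $V$ can be learned from $O(\kappa(\log V+\log\log(1/\epsilon)))$ domains.

These two results use polynomially many examples, but we do not bound their running time. Our third result is a polynomial-time algorithm for halfspaces that uses $O(\kappa\log^2 n)$ domains. It takes geometrically fewer examples from successive groups of domains and returns a random halfspace consistent with them.

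## 2 Related Work

Generalization to domains drawn from a meta-distribution goes back to Blanchard et al. (2011). The closest work to ours is that of Garg et al. (2020). Their feature selection learner uses $O(\log(n/\delta))$ domains, through a union bound over $n$ candidate features. Their assumption is incomparable to ours. In our setting, the analogous union bound gives $\log|\mathcal C|$.

Dwork, Hu and Shao (2025) study how many domains are needed to have small error on most new domains, and Dwork, Ghasemi and Hu (2026) reduce the total number of examples in that setting. Under overlap, error $\epsilon/2$ on all but a $1/(2\kappa)$ fraction of domains implies average error at most $\epsilon$. The VC bound of Dwork, Hu and Shao therefore yields $\tilde O(\kappa V\log(1/\epsilon))$ domains. Their characterizing lower bound adds domains with flipped labels, so it does not apply here.

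Adversarially robust learning also asks a classifier to be correct on all of a random set of points (Montasser et al., 2019). A number of sets linear in $V$ is now known to suffice (Montasser, 2026; Hanneke and Shaeiri, 2026). Treating datasets as such sets leads to counts linear in the dimension, whereas ours are logarithmic.

We borrow several tools. Our first objective function is a form of maximum entropy discrimination (Jaakkola et al., 1999), and the majority of three is from Schapire (1990). Randomizing a parameter to gain stability appears in replicable learning (Impagliazzo et al., 2022). Proximal steps on shrinking samples appear in private optimization (Feldman et al., 2020). Haghtalab et al. (2021) couple samples of bounded density with samples from a reference measure, and Haussler et al. (1994) analyze a random consistent hypothesis through the volume of the version space.

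## 3 Definitions

We write $a_+=\max(a,0)$, and $\mathrm{KL}$ denotes relative entropy in nats. Spaces are standard Borel, and all maps are assumed measurable. Throughout, $\epsilon,\delta\in(0,1/2)$.

### 3.1 Generalizing from overlapping domains

Let $\rho$ be a distribution over triples $(x,y,z)$ of an example $x\in\mathcal X$, a label $y\in\{0,1\}$ and a domain $z$. Let $\mu$ be the law of $x$, and $\mu_z$ its law given $z$. Training data is generated by drawing $d$ independent domains and then $m$ independent labeled examples from each. The learner sees the grouping into datasets but not the domains. The error of a classifier is $\mathrm{err}(h)=\Pr_\rho[h(x)\ne y]$. A learner *succeeds* if its output has error at most $\epsilon$ with probability at least $1-\delta$.

**Assumption $\mathcal P_{OV}(\kappa)$.** There is $c\in\mathcal C$ with $y=c(x)$ almost surely, and $\mu_z(A)\le\kappa\mu(A)$ for all domains $z$ and events $A$. The learner knows $\kappa$.

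For example, if a domain fixes one random coordinate of a uniform Boolean vector to a random value, then $\kappa=2$.

Let $w_z=d\mu_z/d\mu$. After a change on a null set, every $x$ satisfies $0\le w_z(x)\le\kappa$ and $\mathbb E_z w_z(x)=1$. A *group* consists of $g$ independent domains $z_1,\dots,z_g$, and its density is $w=\frac1g\sum_i w_{z_i}$. The group *covers* $x$ if $w(x)\ge1/2$.

**Lemma 1.** *If $p\le1/2$ and $g\ge8\kappa\ln(1/p)$, then every $x$ satisfies $\Pr[w(x)<1/2]\le p$ and $\mathbb E(w(x)-2)_+\le p$.*

*Proof.* Multiplicative Chernoff bounds give $\Pr[w(x)<1/2]\le e^{-g/(8\kappa)}$, and $\Pr[w(x)>1+t]\le e^{-tg/(3\kappa)}$ for $t\ge1$. Integrate the second bound over $t\ge1$ and use $g\ge3\kappa$. ∎

**Observation 2.** *For finite $\mathcal C$, returning any member consistent with the pooled data succeeds with $m=O(\log(|\mathcal C|/\delta)/\epsilon)$ and*
$$d=O\bigl(\kappa\min\{\log(|\mathcal C|/\delta),\ \log(1/(\epsilon\delta))\}\bigr).$$

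*Proof.* View all $d$ domains as one group. With probability $1-\delta/2$, every consistent $h$ has error at most $\epsilon/4$ under $w\,d\mu$.

For the first bound, the error of a fixed $h$ on a random domain lies in $[0,\kappa\,\mathrm{err}(h)]$ and has mean $\mathrm{err}(h)$. By Chernoff and union bounds, with probability $1-\delta/2$ every $h\in\mathcal C$ has error at least $\mathrm{err}(h)/2$ under $w\,d\mu$.

For the second, take $p=\epsilon\delta/4$ in Lemma 1. With probability $1-\delta/2$ the uncovered points have mass at most $\epsilon/2$, and then $\mathrm{err}(h)\le\epsilon/2+2\cdot\epsilon/4$. ∎

We will improve exponentially on the dependence on $|\mathcal C|$. Any $k$ fixed examples are covered by $O(\kappa\log k)$ domains, which suggests that few domains should be enough. The difficulty is that the learner's choices are not fixed in advance. Even on covered points, $w$ distorts $\mu$, so those choices depend on the training domains and can be correlated with the uncovered region.

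### 3.2 Poisson samples

Sections 5 and 6 use the following coupling. Take a Poisson process on $\mathcal X\times[0,\infty)$ with intensity $\mu\times\text{Lebesgue}$, independent of the domains, and call the second coordinate the *height*. For a bounded function $f\ge0$, let $P(f)$ be the sample of points with height at most $f(x)$, labeled by $c$ and with heights forgotten.

For constant $\lambda$, the sample $P(\lambda)$ consists of $\mathrm{Poisson}(\lambda)$ independent draws from $\mu$. The learner cannot generate it. It can generate $P(2\lambda w)$, by taking $\mathrm{Poisson}(2\lambda/g)$ examples from each dataset in a group. Note that
$$P(2\lambda w)\text{ contains every covered point of }P(\lambda),\quad\text{and }P(\lambda)\text{ is independent of }w.\tag{1}$$
We analyze this as if datasets were unlimited, and account separately for the chance that one runs out.

## 4 Finite Classes with Overlapping Domains

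Let $\mathcal H$ be a finite list of classifiers and $\pi$ a prior of full support on it. For a distribution $q$ on $\mathcal H$, let $\ell_q(x)=\Pr_{h\sim q}[h(x)\ne c(x)]$. The learner can evaluate $\ell_q$ on labeled examples. Consider the following algorithm.

1. Input: $\mathcal H$, $\pi$ and $B\ge1$. Set $J=\lceil\log_2(72B/\delta)\rceil$, $\Lambda=2^{11J}/\epsilon$ and $\lambda=\Lambda$.
2. Repeat the following stage $J$ times, each time with a fresh group of $\lceil37\kappa\rceil$ datasets.
   - Draw $t$ uniformly from $\{0,\dots,7\}$. Put $\lambda_t=2^{-t}\lambda$ and $\tau_t=\frac1{12}+\frac t{96}$.
   - Let $\hat q$ minimize $\hat F(q)=\mathrm{KL}(q\|\pi)+\lambda_t\,\hat{\mathbb E}(\ell_q-\tau_t)_+$, where $\hat{\mathbb E}$ averages over the group's examples.
   - Replace $\mathcal H$ by $\mathcal H^3$, where a triple predicts by majority. Replace $\pi$ by $\hat q^{\otimes3}$ and $\lambda$ by $2^{-11}\lambda$.
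3. Output the $\pi$-weighted majority vote.

**Theorem 3.** *Assume $\mathcal P_{OV}(\kappa)$, and suppose the input satisfies $\pi\{h:\mathrm{err}(h)\le1/\Lambda\}\ge e^{-B}$. Then the algorithm succeeds with $d=J\lceil37\kappa\rceil=O(\kappa\log(B/\delta))$ whenever*
$$m\ge4\cdot10^5\cdot3^J\Lambda^2\delta^{-2}\ln(2|\mathcal H|).$$
*In particular, every finite class with $|\mathcal C|\ge3$ can be learned with*
$$d=O\Bigl(\kappa\log\frac{\log|\mathcal C|}{\delta}\Bigr),\qquad m=\frac{\mathrm{poly}(\log|\mathcal C|,1/\delta)}{\epsilon^2}.$$

We measure the information that a prior lacks by
$$F(\pi,\lambda,\tau)=\min_q\bigl\{\mathrm{KL}(q\|\pi)+\lambda\,\mathbb E_\mu(\ell_q-\tau)_+\bigr\}.$$
The idea is to average $\hat q$ over the choice of group. A particular $\hat q$ may be wrong wherever its group has no coverage. But each point is rarely uncovered, so the average is a good solution for $\mu$ with slightly weaker parameters. For random $t$, this weakening changes $F$ little. Convexity then forces $\hat q$ to be close to the optimum for $\mu$.

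**Lemma 4.** *If one stage takes $(\mathcal H,\pi,\lambda)$ to $(\mathcal H',\pi',\lambda')$, and $\xi=\sqrt{8\ln|\mathcal H|/m}$, then*
$$\mathbb E\,F(\pi',\lambda',\tfrac1{12})\le\tfrac12F(\pi,\lambda,\tfrac1{12})+3\lambda\xi.$$

*Proof.* For $t=0,\dots,8$, let $F_t=F(\pi,\lambda_t,\tau_t)$, attained at $q_t$. Then $F_0\ge\dots\ge F_8\ge0$, and $q_t$ does not depend on the new group. Fix the stage's choice of $t$.

We first recall the three-point inequality (Chen and Teboulle, 1993):
$$\mathrm{KL}(q_t\|\hat q)\le\hat F(q_t)-\hat F(\hat q).\tag{2}$$
To verify it, note that $\hat q$ has full support, because $a\ln a$ has slope $-\infty$ at zero and the penalty is Lipschitz. The function $\hat F(q)-\mathrm{KL}(q\|\hat q)$ is a linear function plus the penalty, so it is convex. Its directional derivatives at $\hat q$ within the simplex equal those of $\hat F$. Hence $\hat q$ minimizes it, which is (2).

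Each example has marginal law $\mu$, so $\mathbb E\hat F(q_t)=F_t$.

Next we bound $\mathbb E\hat F(\hat q)$ from below. Given the domains, the examples are independent. Each $\ell_q$ lies in the convex hull of $|\mathcal H|$ Boolean functions, and $a\mapsto(a-\tau_t)_+$ is 1-Lipschitz. Symmetrization, contraction and Massart's finite class lemma (Shalev-Shwartz and Ben-David, 2014, Chapter 26) give
$$\mathbb E\sup_q\Bigl\{\int w\,(\ell_q-\tau_t)_+\,d\mu-\hat{\mathbb E}(\ell_q-\tau_t)_+\Bigr\}\le\xi.\tag{3}$$
Let $\bar q=\mathbb E\hat q$. For every $x$,
$$w(x)\,(\ell_{\hat q}(x)-\tau_t)_+\ge\tfrac12\bigl(\ell_{\hat q}(x)-\tau_t-1_{w(x)<1/2}\bigr).$$
The left side is nonnegative, and $\Pr[w(x)<1/2]\le1/96$ by Lemma 1. Therefore
$$\mathbb E\bigl[w(x)(\ell_{\hat q}(x)-\tau_t)_+\bigr]\ge\tfrac12(\ell_{\bar q}(x)-\tau_{t+1})_+.$$
Together with (3) and the convexity of $\mathrm{KL}$, this gives
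$$\mathbb E\hat F(\hat q)\ge\mathrm{KL}(\bar q\|\pi)+\lambda_{t+1}\mathbb E_\mu(\ell_{\bar q}-\tau_{t+1})_+-\lambda\xi\ge F_{t+1}-\lambda\xi.$$
By (2),
$$\mathbb E\,\mathrm{KL}(q_t\|\hat q)\le F_t-F_{t+1}+\lambda\xi.\tag{4}$$

Finally, the majority of three restores the threshold to $1/12$. We have $\ell_{q^{\otimes3}}=\phi(\ell_q)$ for $\phi(a)=3a^2-2a^3$. On $[0,1]$ this function is increasing and $\frac32$-Lipschitz, and $\phi(\tau_t)\le\phi(\frac16)<\frac1{12}$. So $(\phi(a)-\frac1{12})_+\le\frac32(a-\tau_t)_+$. Using the candidate $q_t^{\otimes3}$ and the bound $\lambda'\le\lambda_t/16$, we get
$$F(\pi',\lambda',\tfrac1{12})\le3\,\mathrm{KL}(q_t\|\hat q)+\tfrac3{32}F_0.$$
Now apply (4) and average over the eight values of $t$. The differences telescope, leaving at most $(\frac38+\frac3{32})F_0+3\lambda\xi$. ∎

*Proof of Theorem 3.* Conditioning the input prior on the classifiers of error at most $1/\Lambda$ shows that $F(\pi,\Lambda,\frac1{12})\le B+1\le2B$. The logarithm of the list size triples at each stage, so our choice of $m$ ensures $6\lambda\xi\le\delta/36$ throughout. The final value of $\lambda$ is $1/\epsilon$. By Lemma 4, the final prior $\pi_J$ satisfies
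$$\mathbb E\,F(\pi_J,1/\epsilon,\tfrac1{12})\le2B\cdot2^{-J}+\delta/36\le\delta/18.$$
With probability at least $1-\delta$ this value is at most $1/18$. In that case some $q$ has $\mathrm{KL}(q\|\pi_J)\le1/18$ and $\mathbb E_\mu(\ell_q-\frac1{12})_+\le\epsilon/18$.

By Pinsker's inequality, $|\ell_q-\ell_{\pi_J}|\le1/6$ everywhere. Wherever the output errs we have $\ell_{\pi_J}\ge1/2$, and so $\ell_q-\frac1{12}\ge\frac14$. The error is thus at most $4\epsilon/18$.

For the last claim, take the uniform prior on $\mathcal H=\mathcal C$ and $B=\ln|\mathcal C|$. ∎

We now show that the number of domains is optimal, and that leaving the class is necessary.

**Theorem 5.** *Let $\kappa\ge2$, $\delta\le1/4$, $N\ge2$ and $\epsilon<1/(2N\kappa)$. Consider a learner that succeeds for every $\rho\in\mathcal P_{OV}(\kappa)$, with any $m$.*

*(a) If $\mathcal C$ shatters $N+1$ points, then $d\ge\frac\kappa2\ln\frac N{4\delta}$.*

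*(b) There is a class of size $N$ such that, if the learner always outputs a member of the class, then $d\ge\frac\kappa2\ln\frac N2$.*

*Proof.* (a) Let $x_0,\dots,x_N$ be shattered, and give them uniformly random labels. A domain is a set $z\subseteq\{1,\dots,N\}$ containing each index independently with probability $1/\kappa$. It puts mass $1/(2N)$ on $x_i$ for each $i\in z$, and the rest on $x_0$. Then $\mu(x_i)=1/(2N\kappa)>\epsilon$ for $i\ge1$ and $\mu(x_0)\ge1/2$, so the assumption holds.

Each index is missed by all training domains independently, with probability $a=(1-1/\kappa)^d\ge e^{-2d/\kappa}$. If any is missed, the learner mislabels the first missed point with probability $1/2$. Hence $\delta\ge\frac12(1-e^{-aN})$, which implies $aN\le4\delta$.

(b) Let the class consist of the indicators of $x_1,\dots,x_N$, and choose the target index $i^*$ uniformly. Generate domains as before, but always omit $i^*$. Every other member of the class then has error greater than $\epsilon$. Even given the training domains themselves, $i^*$ is uniform among the missed indices, whose number is $1+\mathrm{Bin}(N-1,a)$. The probability of identifying it is at most $\mathbb E[1/(1+\mathrm{Bin}(N-1,a))]\le1/(aN)$. So $aN\le2$. ∎

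For the class of all labelings of $N+1$ points, part (a) matches Theorem 3 in $\kappa$, $|\mathcal C|$ and $\delta$ simultaneously. Part (b) matches the dependence on $|\mathcal C|$ in Observation 2.

## 5 Infinite Classes Using Compression

Theorem 3 needs only a prior that gives some weight to very accurate classifiers. We now build one from a preliminary group of domains.

A *stable compression scheme* of size $k\ge1$ assigns to each finite realizable sample $S$ a consistent classifier $A(S)$ and a subsample $\sigma(S)$ of size at most $k$. It must satisfy $A(S')=A(S)$ whenever $\sigma(S)\subseteq S'\subseteq S$.

The support vector machine is such a scheme for halfspaces in $\mathbb R^n$, with $k=O(n)$ (Bousquet et al., 2020). A standard construction gives one of size $k$ for any class of Littlestone dimension $k$. Fix an order on $\mathcal X$, and repeatedly feed the first misclassified point of $S$ to the optimal mistake-bound learner of Littlestone (1988). Let $\sigma(S)$ be the points fed, and $A(S)$ the final hypothesis.

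**Theorem 6.** *Assume $\mathcal P_{OV}(\kappa)$.*

*(a) A class with a stable compression scheme of size $k$ can be learned with $m=\mathrm{poly}(k,\log(2\kappa),1/\epsilon,1/\delta)$ and*
$$d=O\bigl(\kappa\log(k/\delta)+\kappa\log\log(3\kappa)\bigr).$$

*(b) A class of VC dimension $V\ge1$ can be learned with $m=\mathrm{poly}(V,1/\epsilon,1/\delta)$ and*
$$d=O\bigl(\kappa\log(V/\delta)+\kappa\log\log(3/\epsilon)\bigr).$$

The idea is that the preliminary data probably contains the compression set of a sample from $\mu$. The learner cannot tell which points these are, but it can guess. In part (a), stability makes the probability of a correct guess independent of $\epsilon$.

*Proof.* In both parts, take a group as in Lemma 1 with $p=\delta/(16k)$, and draw $D=P(2\lambda w)$. The value of $\lambda$, and of $k$ in part (b), is specified below. Abort if $|D|>16\lambda/\delta$, which has probability at most $\delta/8$. Otherwise $m\ge16\lambda/\delta$ suffices to draw $D$.

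We construct a prior from $D$, and then apply Theorem 3 to fresh datasets with confidence parameter $\delta/2$. Let $\Lambda=O((B/\delta)^{11}/\epsilon)$ be the parameter of that application. Call a classifier *accurate* if its error is at most $1/\Lambda$. Let $G=P(\lambda)$.

(a) Set $B=1+k\ln(2\kappa)$ and $\lambda=16k\Lambda/\delta$. Let $\pi$ be the law of $A(R)$, where $R$ keeps each point of $D$ independently with probability $1/(2\kappa)$. Since $A(R)=A(\sigma(R))$, its support has size at most $(|D|+1)^k$.

In the coupling we may take $R=P(\lambda w/\kappa)$, which has the required law given $w$ and $D$. As $w\le\kappa$, we have $R\subseteq G$.

Deleting a point outside $\sigma(G)$ does not change $A(G)$. The leave-one-out identity for Poisson samples therefore gives
$$\lambda\,\mathbb E\,\mathrm{err}(A(G))=\mathbb E\,\#\{x\in G:A(G-x)\text{ errs on }x\}\le k.$$
Let $\mathcal E$ be the event that $A(G)$ is accurate and every point of $\sigma(G)$ is covered. By Markov's inequality and (1), it fails with probability at most $k\Lambda/\lambda+kp=\delta/8$.

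Now condition on $w$, on the points of $D\cup G$, and on which of the two samples each point belongs to. This determines $\mathcal E$. The covered points of $G$ have independent heights, uniform on $[0,\lambda]$. Each therefore lies in $R$ with probability $w(x)/\kappa\ge1/(2\kappa)$. On $\mathcal E$, with conditional probability at least $(2\kappa)^{-k}$, we have $\sigma(G)\subseteq R\subseteq G$, and so $A(R)=A(G)$. It follows that
$$\pi\{h:h\text{ is accurate}\}\ge(2\kappa)^{-k}\Pr[\mathcal E\mid w,D].$$
By Markov's inequality, the last factor is at least $1/2$ except with probability $\delta/4$. The right side is then at least $e^{-B}$, and Theorem 3 applies. In total we use $O(\kappa\log(k/\delta))+O(\kappa\log(B/\delta))$ domains.

(b) We use two classical facts. First, for $N\ge2$, boosting gives a map from sequences of $k=O(V\log N)$ labeled examples to classifiers with the following property. Every nonempty realizable sample of size at most $N$ is consistent with the image of some sequence of its own examples (Freund, 1995; Floyd and Warmuth, 1995). Second, for an iid sample of size $N'\ge2k$, with probability $1-\delta'$ every consistent classifier of this form has error $O((k\log N'+\log(1/\delta'))/N')$ (Littlestone and Warmuth, 1986).

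Set $\lambda=C(V/(\epsilon\delta))^{13}$ for a large constant $C$, and $N=\lceil2\lambda\rceil$. Let $\pi$ be uniform on the images of all length-$k$ sequences from $D$. Set $B=k\ln(16\lambda/\delta)=O(V\log^2\lambda)$.

Except with probability $\delta/8$, we have $\lambda/2\le|G|\le2\lambda$, and a sequence chosen from $G$ alone yields a classifier of error $O(V\log^2\lambda/\lambda)$. This classifier is accurate once $\lambda$ exceeds a constant times $V^{12}\log^{24}\lambda/(\epsilon\delta^{11})$, which holds for large $C$.

By (1), the sequence lies in $D$ except with probability $kp=\delta/16$. The classifier then has prior weight at least $e^{-B}$, and Theorem 3 applies with $O(\kappa\log(B/\delta))$ domains. ∎

By Theorems 5(a) and 6(a), for each fixed $\kappa\ge2$, the number of domains needed to learn halfspaces in $\mathbb R^n$ to arbitrary accuracy is $\Theta(\log(n/\delta))$.

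## 6 Halfspaces in Polynomial Time

Let $n\ge2$ and $b\ge1$. Let $\mathcal X$ consist of integer vectors in $[-2^b,2^b]^n$ with last coordinate 1, and let $h_\theta(x)=1_{\theta\cdot x\ge0}$. This includes all halfspaces over the Boolean cube. Put $Q=[-1,1]^n$, and define the version space of a sample $S$ by
$$K(S)=\{\theta\in Q:(2y-1)\,\theta\cdot x\ge0\text{ for all }(x,y)\in S\}.$$

Version spaces cannot be too small. The system $(2c(x)-1)\theta\cdot x\ge1$ for $x\in\mathcal X$ is feasible, as one sees by shifting the target's threshold slightly and rescaling. By Cramer's rule it has a solution $\theta$ with entries at most $M=n!\,2^{bn}$ in absolute value. Every version space contains the cube of half-width $1/(2Mn2^b)$ around $\theta/(2M)$. Hence
$$\Phi(S):=\ln\frac{\mathrm{vol}\,Q}{\mathrm{vol}\,K(S)}\in[0,B],\qquad B:=n\ln(2Mn2^b)=O(n^2(b+\log n)).$$

The algorithm is as follows.

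1. Set $J=\lceil\log_2(8B/\delta)\rceil$, $p=\delta/(224n^3B^2)$ and $\lambda_j=25^{J-j}/\epsilon$. Start with $S=\emptyset$.
2. For $j=1,\dots,J$, take a fresh group of $\lceil8\kappa\ln(1/p)\rceil$ datasets. Choose $\lambda\in\{\lambda_j,5\lambda_j\}$ by a fair coin, draw $P(2\lambda w)$ from the group, and add it to $S$.
3. Output $h_\theta$ for a uniformly random $\theta\in K(S)$.

**Theorem 7.** *Under $\mathcal P_{OV}(\kappa)$, this algorithm runs in polynomial time and succeeds with*
$$d=O\bigl(\kappa\log^2(nb/\delta)\bigr),\qquad m=\mathrm{poly}(n,b,1/\delta)/\epsilon.$$
*It is therefore a dataset-efficient learner in the sense of Garg et al.*

The proof is another halving argument, with log-volume in place of relative entropy. The following geometric fact replaces the averaging over groups. It is proved in Appendix A.

**Lemma 8.** *Let $K$ be the intersection of a convex body $K_0\subseteq Q$ with finitely many halfspaces. Suppose $\mathrm{vol}\,K\ge e^{-B}\mathrm{vol}\,Q$, where $B\ge1$. Form $K'$ by deleting a random set of these halfspaces, each with probability at most $p$ and with arbitrary correlations. Then*
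$$\mathbb E\ln(\mathrm{vol}\,K'/\mathrm{vol}\,K)\le12n^3Bp.$$

*Proof of Theorem 7.* Write $e(\theta)=\mathrm{err}(h_\theta)$. For almost every $\theta$, this is the $\mu$-mass of the constraints that $\theta$ violates. For a fixed sample $S$, define
$$\Delta(S,\lambda)=\mathbb E\,\Phi(S\cup P(\lambda))-\Phi(S)\in[0,B].$$
Consider stage $j$, and fix both the current $S$ and the choice of $\lambda$. Let $S'$ be the sample after the stage. Since intensities of independent Poisson samples add,
$$\mathbb E\,\Delta(S',\lambda_j)=\mathbb E\,\Phi(S\cup P(2\lambda w+\lambda_j))-\mathbb E\,\Phi(S\cup P(2\lambda w)).\tag{5}$$

For the subtracted term, condition on $P(\lambda)$ and apply (1), Lemma 1 and Lemma 8. This gives
$$\mathbb E\,\Phi(S\cup P(2\lambda w))\ge\mathbb E\,\Phi(S\cup P(\lambda))-12n^3Bp.\tag{6}$$

For the first term, note that $2\lambda w+\lambda_j\le5\lambda+2\lambda(w-2)_+$. So $P(2\lambda w+\lambda_j)\subseteq G\cup E$, where $G=P(5\lambda)$ and $E$ is the layer of thickness $2\lambda(w-2)_+$ above it. The sample $E$ is independent of $G$. By Lemma 1, its mean intensity is at most $2\lambda p\,\mu$.

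Let $\theta$ be uniform in $K(S\cup G)$. Given $G$, its density is at most $e^B1_{\theta\in K(G)}/\mathrm{vol}\,Q$. A fixed $\theta$ lies in $K(G)$ with probability $e^{-5\lambda e(\theta)}$. Hence $\Pr[5\lambda e(\theta)>u]\le e^{B-u}$, and so $\mathbb E[5\lambda e(\theta)]\le B+1$.

Put $a=\Phi(S\cup G\cup E)-\Phi(S\cup G)\in[0,B]$. Given $G$ and $E$, the probability that $\theta$ violates a constraint of $E$ is $1-e^{-a}$. Since $a\le(B+1)(1-e^{-a})$,
$$\mathbb E\,a\le(B+1)\cdot2\lambda p\,\mathbb E\,e(\theta)\le\tfrac25(B+1)^2p\le2B^2p.\tag{7}$$

Combining (5), (6) and (7),
$$\mathbb E\,\Delta(S',\lambda_j)\le\Delta(S,5\lambda)-\Delta(S,\lambda)+14n^3B^2p.$$
Now average over the two choices of $\lambda$. The differences telescope, and $25\lambda_j=\lambda_{j-1}$, so
$$\mathbb E\,\Delta(S',\lambda_j)\le\tfrac12\Delta(S,\lambda_{j-1})+\delta/16.$$
The final sample $S$ therefore satisfies $\mathbb E\,\Delta(S,1/\epsilon)\le B2^{-J}+\delta/8\le\delta/4$.

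Let $\theta$ now be the output, and let $T=P(1/\epsilon)$ be an independent sample. Computing in two ways the probability that $\theta$ violates a constraint of $T$, we find
$$\mathbb E\bigl[1-e^{-e(\theta)/\epsilon}\bigr]=\mathbb E\bigl[1-e^{-(\Phi(S\cup T)-\Phi(S))}\bigr]\le\mathbb E\,\Delta(S,1/\epsilon)\le\delta/4.$$
Thus $\Pr[e(\theta)>\epsilon]\le\delta/2$.

The expected total number of examples requested is at most $\lambda_0$. With $m\ge4\lambda_0/\delta=\mathrm{poly}(B/\delta)/\epsilon$, some dataset runs out with probability at most $\delta/4$.

Finally, a full-dimensional rational polytope can be sampled to within total variation distance $\delta/8$ in polynomial time (Dyer et al., 1991; Lovász and Vempala, 2007). Since $|\mathcal X|\le2^{O(nb)}$ and $\Phi(S)\le B$, computing with polynomially many bits changes the output classifier with probability at most $\delta/8$. ∎

**Domain-dependent noise.** Our upper bounds extend to labels that are flipped independently at a rate $\eta(z)\le\eta_b<1/2$ depending on the domain. We use the denoising step of Garg et al. With extra examples from each dataset, learn a classifier that disagrees with $c$ on at most $\delta/(dm)$ of that domain, with confidence $1-\delta/d$. Then use it to relabel $m$ held-out examples. All the new labels are correct with probability at least $1-2\delta$. The number of domains is unchanged, and the dataset size stays polynomial, now also in $\kappa$ and $1/(1-2\eta_b)$. For halfspaces this step takes polynomial time (Blum et al., 1998).

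## 7 Conclusions and Open Directions

When domains overlap, greater accuracy requires larger datasets, but very few domains. Some condition on the labels is necessary for this. If $\mathcal X$ is a single point and $y=z$ is a slightly biased coin, then excess error $\epsilon$ requires $\Omega(1/\epsilon^2)$ domains.

Three questions remain open. We do not know whether the $\log\log(1/\epsilon)$ term in Theorem 6(b) can be removed while keeping the dependence on $V$ logarithmic. We do not know whether halfspaces can be learned in polynomial time from $O(\kappa\log n)$ domains. More broadly, can every efficient PAC learner be converted into an efficient learner that needs only polylogarithmically many overlapping domains?

## Appendix A: Bounding the volume gained by deleting constraints

We use three standard facts about convex bodies in $\mathbb R^n$ (Schneider, 2014). Volume is log-concave under Minkowski combinations. Steiner symmetrization preserves volume and convexity. A body $K$ with centroid at the origin satisfies $-K\subseteq nK$.

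*Proof of Lemma 8.* Move the origin to the centroid of $K$. For $t\ge1$, let
$$\psi(t)=\ln\frac{\mathrm{vol}(K'\cap tK)}{\mathrm{vol}\,K}.$$
Then $\psi\ge0$ and $\psi(1)=0$. The function $\psi$ is concave, because for $\alpha\in[0,1]$,
$$\alpha(K'\cap sK)+(1-\alpha)(K'\cap tK)\subseteq K'\cap(\alpha s+(1-\alpha)t)K.$$

A fixed point outside $K$ either lies outside $K_0$ or violates a fixed halfspace. So it belongs to $K'$ with probability at most $p$. Using $\ln(1+u)\le u$, we get
$$\mathbb E\,\psi(1+1/n)\le p\bigl((1+1/n)^n-1\bigr)\le2p.$$
Set $r=3n(n+1)$. By concavity, $\mathbb E\,\psi(r)\le n(r-1)\cdot2p\le12n^3p$.

It remains to show that $\ln(\mathrm{vol}\,K'/\mathrm{vol}\,K)\le B\psi(r)$ always holds. If $K'\subseteq rK$, the left side equals $\psi(r)$, and we are done.

Otherwise $K'$ contains a point $v$ on the boundary of $rK$. Let $W$ be the $(n-1)$-dimensional volume of the projection of $K$ onto $v^\perp$. Since $K-K\subseteq(n+1)K$ and $v/r$ is on the boundary of $K$, every chord of $K$ parallel to $v$ has length at most $(n+1)\|v\|/r$. Thus
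$$\mathrm{vol}\,K\le(n+1)\|v\|W/r.$$
On the other hand, $K'\cap rK$ contains both $K$ and the segment $[0,v]$. Its Steiner symmetral about $v^\perp$ therefore contains the double cone with apexes $\pm v/2$ over the projection of $K$. So
$$\mathrm{vol}(K'\cap rK)\ge\|v\|W/n\ge3\,\mathrm{vol}\,K,$$
which gives $\psi(r)\ge1$. Since $K'\subseteq K_0$, we conclude that $\ln(\mathrm{vol}\,K'/\mathrm{vol}\,K)\le B\le B\psi(r)$. ∎
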